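# When Rival Diagrams Agree on a Testable Counterfactual

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual is called testable when a causal diagram lets its probability be computed from experiments. Experiments need not single out the diagram, however, and we ask how far the answer can be freed from it. We treat finite-valued variables, acyclic diagrams, and unconditional conjunctions that give each outcome one value. Diagrams that reproduce every experiment exactly, and pass the graphical test for identifiability, can return opposite ends of the Fréchet bounds. We give a complete polynomial-time procedure for deciding whether two diagrams passing this test can disagree. Among queries with one event per outcome, those on which no two can disagree are exactly the single-world queries. Deciding whether a given diagram's answer is safe from all such rivals is coNP-complete, even for two events and binary variables.

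## 1 Introduction

When two scientists disagree about a testable quantity, we expect some experiment to settle the matter. For counterfactuals, testability was given a precise meaning in [Shpitser & Pearl, 2007]. Their algorithm **ID\*** takes a causal diagram and a counterfactual query, and tries to express the probability of the query in terms of $P_*$, the results of all possible experiments. They offered their analysis as a reply to the charge that counterfactual conclusions are beyond the reach of data [Dawid, 2000].

The diagram plays two roles here: it certifies that the query has an answer, and it selects the formula. It would be a considerable improvement if only the first role mattered. Scientists whose diagrams survived every experiment, and certified the same query, would then always report the same number.

This fails already for three binary variables. Let $X$ be a treatment, let $Y$ and $Z$ be symptoms, and let $U$ be a hidden fair coin. One scientist holds that $Y=U\oplus X$ and $Z=U$, and draws $X\to Y\leftrightarrow Z$. Another holds that $Y=U$ and $Z=U\oplus X$, and draws $X\to Z\leftrightarrow Y$. No experiment separates them. Now take the patients who are free of $Y$ when untreated, and ask how many would be free of $Z$ if treated. The query is identifiable in both diagrams. The first answers "all" and the second "none."

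It is well known that experimentally indistinguishable models can differ on counterfactuals which are *not* identifiable [Pearl, 2000]. It is also known that identifying formulas can rest on independence assumptions that no experiment verifies [Robins & Richardson, 2010], a concern which led to single-world intervention graphs [Richardson & Robins, 2013]. Influences that appear only in a correlation, as above, are familiar from causal accounts of Bell experiments [Wood & Spekkens, 2015].

The successors of **ID\*** admit nested queries and other kinds of data, but keep a single diagram [Correa, Lee, & Bareinboim, 2021], [Raghavan & Bareinboim, 2026]. Closest to our question is work on several diagrams at once. It includes notions of identifiability over collections of graphs [Yvernes et al., 2025], the validation of identifying formulas across diagrams [arXiv:2612.07232], and counterfactual identification from observational data in a Markov equivalence class [arXiv:2612.36892]. Our diagrams need not be equivalent, and neither formula need be valid in the other diagram. The formulas need only coincide on the experiments that both diagrams can explain. We know of no earlier criterion or complexity bound for this problem.

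We solve it for the conjunctions and the graphical test defined in Section 2. We first find how large a disagreement can be (Theorem 1). We then give a sound and complete algorithm for comparing two diagrams (Theorems 2 and 3). When domains have spare values, this extends complete identification to any explicit list of candidate diagrams. Finally, we let the rival be arbitrary. For queries with one event per outcome, we characterize when no two diagrams disagree (Theorem 4), and for a subclass we characterize when a given diagram is safe (Theorem 5). For general queries the latter problem is coNP-complete (Theorem 6).

## 2 Notation and Definitions

The observable variables $\mathbf V$ have fixed finite domains, each with at least two values. A *diagram* $G$ on $\mathbf V$ has arrows, which form no directed cycle, and bidirected edges. A model *compatible* with $G$ has mutually independent exogenous variables. It computes each $V\in\mathbf V$ by a function $f_V$ of its parents and some exogenous variables. Two functions may share an exogenous argument only if their nodes are joined by a bidirected edge.

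We say that $G$ *fits* a family $P_*$ of interventional distributions if some compatible model produces that family. A probability is *identifiable* in a class of models if it is the same in any two of them that produce the same $P_*$.

For $A\subseteq\mathbf V$, let $Pa_G(A)$ be the set of variables with an arrow into $A$. It may intersect $A$. We call $A$ *connected* in $G$ if the bidirected edges inside $A$ connect it. The maximal connected subsets of $A$ are its *C-components*. For an assignment $\mathbf v$ to all variables, put

$$Q_A(\mathbf v)=P_{\mathbf v_{\mathbf V\setminus A}}(\mathbf v_A),\qquad Q_\emptyset=1 .$$

This is the probability that every $f_V$ with $V\in A$ returns $v_V$ when its parents are given their values in $\mathbf v$. The functions $Q_A$ carry the same information as $P_*$. The following standard facts [Tian & Pearl, 2002] are immediate from this description.

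**Lemma 1** *Suppose $G$ fits $P_*$. Then:*

*(a) $Q_A$ is the product of $Q_D$ over the C-components $D$ of $A$;*

*(b) $Q_A$ depends only on the values of $A\cup Pa_G(A)$;*

*(c) if $V\in A\setminus Pa_G(A)$, then $\sum_{v_V}Q_A=Q_{A\setminus\{V\}}$.*

An *event* $e$ states that an *outcome* $Y^e$ takes a given value under an intervention $do(\mathbf x^e)$ which does not set $Y^e$. A *query* $\gamma$ is a nonempty conjunction of events, and $E$ is its set of outcomes. **Throughout, events with the same outcome must give it the same value.**

We attach symbols to variables as follows. The *own symbol* $o(W)$ is the value that $\gamma$ gives to $W$ if $W\in E$. Otherwise it is a summation variable $\xi_W$. The symbol $s_e(W)$ is the value of $W$ in $\mathbf x^e$ if $e$ sets $W$, and is $o(W)$ otherwise. These symbols do not depend on a diagram.

Let $An_G(e)$ consist of the variables with a directed path to $Y^e$, possibly of length zero, that contains no variable set by $e$. Put $R_G=\bigcup_e An_G(e)$.

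**Definition 1 (resolution)** *$G$ resolves $\gamma$ if each C-component $D$ of $R_G$ admits a labeling $\sigma^G_D$ of $D\cup Pa_G(D)$ by symbols such that*

*(i) $\sigma^G_D(W)=o(W)$ for $W\in D$, and*

*(ii) $\sigma^G_D(W)=s_e(W)$ whenever $W$ has a child in $D\cap An_G(e)$.*

The labeling is unique if it exists, and can be found in polynomial time. For nonempty $B\subseteq D$ we write $\sigma^G_B$ for $\sigma^G_D$.

Definition 1 recasts the no-conflict condition of [Shpitser & Pearl, 2007], and the next lemma is in essence their result. We include a proof to make the role of the domains explicit.

**Lemma 2** *If $G$ resolves $\gamma$, then in every compatible model $P(\gamma)$ equals*

$$\mathrm{val}_G=\sum_{\xi}\prod_{D}Q_D(\sigma^G_D),\tag{1}$$

*where $D$ ranges over the C-components of $R_G$, and $\xi$ over assignments to $R_G\setminus E$. If $G$ does not resolve $\gamma$, and every domain has two values not mentioned in $\gamma$, then $P(\gamma)$ is not identifiable in the models compatible with $G$.*

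*Proof:* Fix the exogenous variables and go through $R_G$ in causal order. For $V\in D$, let $t_V$ be the output of $f_V$ when each parent $W$ is given the value $\sigma^G_D(W)$, with $\xi_W$ read as $t_W$. The term of (1) indexed by $\xi$ is the probability that $t_V=o(V)$ throughout $R_G$. Hence (1) is the probability that $t_Y=o(Y)$ for all $Y\in E$.

By induction, if this equation holds for all outcomes earlier than $V$, then $V_{\mathbf x^e}=t_V$ whenever $V\in An_G(e)$. So $\gamma$ is true if the equation holds for all outcomes. Otherwise the first outcome at which it fails falsifies an event. This proves (1).

For the second claim, call the unmentioned values $*$ and $\bot$, and replace each $\xi_W$ by $*$. For every $e$ and $V\in An_G(e)$, call the input which $s_e$ gives to the parents of $V$ a *cell* of $V$. Give each distinct cell a random sign. Let $f_V$ return $o(V)$ on its cells of sign $+1$, and $\bot$ on all other inputs. No cell contains $\bot$, so this value propagates along directed paths. Thus $\gamma$ holds exactly when all signs are $+1$.

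Let $D$ be a C-component with no labeling. In the first model, all signs are independent and fair. In the second, the signs in $D$ are conditioned to have product $+1$, which doubles $P(\gamma)$. To realize this in $G$, place fair signs on a bidirected spanning tree of $D$. Each node draws its cell signs uniformly, subject to their product being the product of its incident tree signs.

The probability $Q_A(\mathbf v)$ can differ between the models only if it involves every cell of $D$. In that case $D\subseteq A$, and $v_W=s_e(W)$ whenever $W$ has a child in $D\cap An_G(e)$. The requirements (ii) are then consistent, so one of them must contradict (i). Hence some $W\in D$ has $v_W\notin\{o(W),\bot\}$, and $Q_A(\mathbf v)=0$ in both models. □

Small domains permit further identifications, such as $P(y_x,x')$ for binary $X$ in any diagram. Our theorems concern diagrams that resolve the query. Only Corollary 1 needs spare values.

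## 3 Rival Diagrams

**Definition 2 (agreement)** *Let $G$ and $H$ be diagrams on $\mathbf V$ that resolve $\gamma$. They agree on $\gamma$ if $\mathrm{val}_G=\mathrm{val}_H$ for every $P_*$ that both fit. The query is contested in $G$ if some such $H$ does not agree with $G$.*

If $\gamma$ has $k$ events, their probabilities $p_1,\dots,p_k$ can be read from $P_*$. With no diagram at all, we have the bounds of [Fréchet, 1935]:

$$\max\Big(0,\;1-\sum_j(1-p_j)\Big)\;\le\;P(\gamma)\;\le\;\min_j p_j .$$

One might hope that diagrams which fit the same experiments and resolve the query are confined to a smaller range. In general they are not.

**Theorem 1** *Let $k\ge2$, $p_1,\dots,p_k\in[0,1]$ and $\delta>0$. There are experiments $P_*$ on binary variables, and a query whose events have probabilities $p_1,\dots,p_k$, with the following property. The values returned by the diagrams that fit $P_*$ and resolve the query include both Fréchet bounds, and come within $\delta$ of every number between them.*

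*Proof:* Put $r_j=1-p_j$ and $t_j=r_1+\dots+r_{j-1}$. Take outcomes $Y_1,\dots,Y_k$ and independent fair treatments $X_{j,i}$ for $j\le k$, $i\le n$. Let $U$ be uniform on the circle $\mathbb R/\mathbb Z$. Only finitely many arcs will matter, so $U$ can be made finite. For $m=0,\dots,n$, put

$$a_j=\frac{t_j}{n}\sum_{i\le n}X_{j,i},\qquad b_m=\sum_{l\le k}\frac{t_l}{n}\sum_{i\le m}X_{l,i}.$$

In model $M_m$, let $Y_j=0$ exactly when $U+b_m-a_j\in[0,r_j)$ modulo 1. For each setting of the treatments, $U+b_m$ is uniform. So all these models produce the same $P_*$.

After cancellation, $M_m$ is compatible with the following diagram $G_m$. All outcomes are joined by bidirected edges. For $i>m$, the only child of $X_{l,i}$ is $Y_l$. For $i\le m$, its children are the other outcomes.

Let the $j$th event say that $Y_j=1$ when $X_{j,1},\dots,X_{j,n}$ are set to 0 and all other treatments to 1. It has probability $p_j$. Each $G_m$ resolves the conjunction, with $X_{l,i}$ labeled 0 for $i>m$ and 1 for $i\le m$.

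Put $U'=U+\frac mn\sum_l t_l$. In $M_m$, the $j$th event fails when $U'$ lies in the arc of length $r_j$ starting at $\frac mn t_j$. For $m=0$ these arcs are nested, which gives the upper bound. For $m=n$ they lie end to end, which gives the lower bound. Increasing $m$ by one changes the measure of their union by at most $\sum_j t_j/n\le k^2/n$. Take $n>k^2/\delta$. □

The Fréchet interval has width at most $1-1/k$, with equality when every $p_j=1-1/k$. So $1-1/k$ is exactly the largest possible disagreement on $k$ events.

## 4 Comparison of Two Diagrams

Fix $G$ and $H$ that resolve $\gamma$. If both fit $P_*$, each can be used to simplify the other's formula. A simplification licensed by one may enable another licensed by the other, so we repeat until nothing changes.

Call a set *jointly connected* if it is connected in both diagrams. The *blocks* of a set $K$ are its maximal jointly connected subsets. To find them, start from $K$ and repeatedly split a part into its C-components in either diagram. No jointly connected set is ever split, so this process ends with the blocks, which therefore partition $K$. The *common parents* of a set $B$ are

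$$CP(B)=Pa_G(B)\cap Pa_H(B).$$

A common parent may point to different members of $B$ in the two diagrams. If both diagrams fit $P_*$, Lemma 1 shows that $Q_K$ is the product of $Q_B$ over the blocks of $K$, and that $Q_B$ depends only on $B\cup CP(B)$.

**Definition 3 (support)** *Let $E\subseteq K\subseteq R_G$. A block $B$ of $K$ supports $V\in K\setminus E$ in $G$ if $V\in CP(B)$ and $\sigma^G_B(V)=\xi_V$. The set $K$ is $G$-supported if every member of $K\setminus E$ is supported in $G$ by some block of $K$.*

The supporting block may be the one containing $V$. The algorithm is shown in Fig. 1, and runs in polynomial time.

---

function **reduce**$(G,H,\gamma)$

1. Let $K=R_G$.
2. While some $V\in K\setminus E$ is not supported in $G$ by any block of $K$, delete $V$ from $K$.
3. Return $K$.

function **AGREE**$(G,H,\gamma)$

INPUT: diagrams $G,H$ that resolve $\gamma$

OUTPUT: an expression for their common answer, or **FAIL**

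1. Let $K_G=$ **reduce**$(G,H,\gamma)$ and $K_H=$ **reduce**$(H,G,\gamma)$.
2. If $K_G\ne K_H$, return **FAIL**.
3. If $\sigma^G_B(W)\ne\sigma^H_B(W)$ for some block $B$ of $K_G$ and some $W\in CP(B)$, return **FAIL**.
4. Return $\sum_\xi\prod_B Q_B(\sigma^G_B)$, over the blocks $B$ of $K_G$ and assignments $\xi$ to $K_G\setminus E$.

Figure 1: Comparing two diagrams.

---

As an illustration, take $\gamma=y_x\wedge z_{x'}$ with $x\ne x'$, and three diagrams on $X,M,Y,Z$:

| Diagram | Arrows | Bidirected edges | Formula (1) |
|---|---|---|---|
| $G$ | $X\to Y,\ M\to Y$ | $Y\leftrightarrow M\leftrightarrow Z$ | $P_x(y,z)$ |
| $H$ | $X\to Z,\ M\to Z$ | $Y\leftrightarrow M\leftrightarrow Z$ | $P_{x'}(y,z)$ |
| $H'$ | $X\to Z$ | $Y\leftrightarrow Z\leftrightarrow M$ | $P_{x'}(y,z)$ |

For $G$ and $H$, the block $\{Y,M,Z\}$ supports $M$. Its common parent $X$ has two different labels, so line 3 fails. For $G$ and $H'$, the variable $M$ is not a common parent and is deleted. The remaining set splits into $\{Y\}$ and $\{Z\}$, neither of which has a common parent, and the algorithm returns $P(y)P(z)$. Thus agreement cannot be judged from the two formulas alone.

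Call a set $K$ *matched* if $K\subseteq R_G\cap R_H$, and the two diagrams give the same labels to the common parents of each block of $K$.

**Lemma 3** *$K_G$ is the largest $G$-supported set. **AGREE** succeeds if and only if $K_G$ and $K_H$ are both matched.*

*Proof:* If $K\subseteq K'\subseteq R_G$, each block of $K$ lies in a block of $K'$, which has the same labeling and at least the same common parents. So **reduce** never deletes a member of a $G$-supported set, and its output is itself $G$-supported. If $K_G$ and $K_H$ are matched, each is supported in both diagrams. They are then equal, and line 3 passes. The converse is immediate. □

**Lemma 4** *If $G$ and $H$ fit $P_*$, then at every stage of **reduce**$(G,H,\gamma)$,*

$$\mathrm{val}_G=\sum_{\xi}\ \prod_{B\text{ a block of }K}Q_B(\sigma^G_B).\tag{2}$$

*Here $Q_B$ is read as a function of $B\cup CP(B)$, and $\xi$ ranges over assignments to $K\setminus E$. No other summation variable occurs.*

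*Proof:* Initially this is (1), with each C-component split into blocks. Suppose $V$ is about to be deleted, and let $B$ be its block. Since no block supports $V$, the symbol $\xi_V$ occurs in no factor other than $Q_B$. Also $\sigma^G_B(V)=\xi_V$, so $V\notin CP(B)$. Thus $V$ has no child in $B$ in at least one diagram.

By Lemma 1(c) for that diagram, summing over $\xi_V$ replaces $Q_B$ by $Q_{B\setminus\{V\}}$. This factors over the blocks of $B\setminus\{V\}$, none of which has $V$ as a common parent. The result is (2) for $K\setminus\{V\}$. □

**Theorem 2** *If **AGREE** succeeds, its output equals both $\mathrm{val}_G$ and $\mathrm{val}_H$ for every $P_*$ that both diagrams fit.*

*Proof:* Lines 2 and 3 ensure that the final expressions (2) for the two diagrams are identical. □

## 5 Completeness

A failure must now be turned into a single family of experiments that both diagrams can produce. We use parity along a spanning tree. This device underlies the counterexamples of [Shpitser & Pearl, 2007], and related perturbations of a product distribution appear in [Evans, 2018]. What we need from it is that the experiments reveal neither the tree nor which member of a block a parent acts on.

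For each variable choose a positive distribution $\mu_V$ on its domain, and a function $\chi_V$ with values $\pm1$ and mean zero under $\mu_V$.

**Lemma 5** *Let $B_1,\dots,B_r$ be disjoint jointly connected sets. Take numbers $\epsilon_i\in[-1,1]$ and, for $W\in CP(B_i)$, functions $\phi_{i,W}$ with values in $[-1,1]$. Put*

$$\theta_i(\mathbf v)=\prod_{V\in B_i}\chi_V(v_V)\prod_{W\in CP(B_i)}\phi_{i,W}(v_W).$$

*Then both $G$ and $H$ fit the experiments given by*

$$Q_A(\mathbf v)=\prod_{V\in A}\mu_V(v_V)\prod_{i:\,B_i\subseteq A}\big(1+\epsilon_i\theta_i(\mathbf v)\big).$$

*Proof:* Work in either diagram. Place independent fair signs on a bidirected spanning tree of each $B_i$. For $V\in B_i$, let $S_V$ be the product of the signs at $V$. Assign each factor $\phi_{i,W}$ to one child of $W$ in $B_i$, and assign $\epsilon_i$ to any one member of $B_i$. Let $h_V$ be the product of the factors assigned to $V$. It is a function of the parents of $V$.

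Using private noise, let $V$ take the value $v$ with probability

$$\mu_V(v)\big(1+\chi_V(v)\,h_V S_V\big).$$

These numbers are nonnegative and sum to one. Variables outside the sets $B_i$ are drawn independently from their distributions $\mu_V$.

Now $Q_A$ is the expected product of these probabilities over $A$. For $T\subseteq B_i$, the product $\prod_{V\in T}S_V$ equals 1 if $T$ is empty or all of $B_i$. Otherwise a tree edge leaves $T$, and the product has mean zero. Expanding gives the formula. □

For these experiments, Lemma 4 gives

$$\mathrm{val}_G=c\;\mathbb E\prod_{i:\,B_i\subseteq K}\big(1+\epsilon_i\theta_i(\sigma^G_{B_i})\big),\qquad c=\prod_{Y\in E}\mu_Y(o(Y)).\tag{3}$$

Here $K$ may be either $R_G$ or $K_G$, and the $\xi_V$ are independent with distributions $\mu_V$. The corresponding formula holds for $H$.

**Theorem 3** *If **AGREE** fails, then $G$ and $H$ both fit some $P_*$, with every $Q_A$ strictly positive, for which $\mathrm{val}_G\ne\mathrm{val}_H$.*

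*Proof:* If line 2 fails, name the diagrams so that $K_G\not\subseteq K_H$. If line 3 fails at $B$ and $W$, at least one of the two labels is a value $w$ rather than $\xi_W$. Name the diagrams so that $\sigma^G_B(W)=w$.

Apply Lemma 5 to the blocks $B_1,\dots,B_r$ of $K_G$. For each $V\in K_G\setminus E$, choose one block $B_i$ that supports it in $G$, and put $\phi_{i,V}=\chi_V$. Let all other $\phi$ equal 1.

We compare the coefficients of $\epsilon_1\cdots\epsilon_r$ in (3). In $\prod_i\theta_i(\sigma^G_{B_i})$, each $\chi_V(\xi_V)$ with $V\in K_G\setminus E$ occurs exactly twice. So the coefficient in $\mathrm{val}_G$ is $\pm c$.

If line 2 failed, some $B_i$ is not contained in $K_H$. The coefficient in $\mathrm{val}_H$ is then zero.

If line 3 failed, say $B=B_1$. This block does not support $W$ in $G$, so $\phi_{1,W}=1$. Replace $\phi_{1,W}$ by the indicator of $w$. The coefficient in $\mathrm{val}_G$ is unchanged. In $H$, the indicator is evaluated at a different value or at $\xi_W$. So the coefficient in $\mathrm{val}_H$ has absolute value at most $c\,\mu_W(w)<c$.

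In both cases the two polynomials differ, and hence differ at some point of $(-1,1)^r$. At such a point every $Q_A$ is positive. □

In particular, agreement does not depend on the sizes of the domains. We also obtain a complete test for an investigator who knows only that the true diagram is on a given list.

**Corollary 1** *Suppose every domain has two values not mentioned in $\gamma$. Then $P(\gamma)$ is identifiable in the class of models compatible with at least one of $G_1,\dots,G_n$ if and only if every $G_i$ resolves $\gamma$ and **AGREE** succeeds on every pair. This can be decided in polynomial time.*

*Proof:* Two models with the same experiments come from one diagram or from two that both fit those experiments. Apply Lemma 2 and Theorems 2 and 3. □

**Corollary 2** *Two diagrams that resolve $\gamma$ agree on it if one has no bidirected edges, or if every arrow of one is an arrow of the other.*

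*Proof:* In either case, each common parent of a block has a child in that block which is the same in both diagrams.

We claim that each $V\in K_G$ lies in $An_G(e)\cap An_H(e)$ for some $e$. This is clear for outcomes. For other $V$, use reverse causal order in $G$. A block supporting $V$ contains a shared child of $V$, which lies in $An_G(e)\cap An_H(e)$ for some $e$ by induction. Support gives $s_e(V)=\xi_V$, so $V$ lies in this intersection too.

By the claim, a common parent $W$ of a block has a shared child in some $An_G(e)\cap An_H(e)$, and both of its labels equal $s_e(W)$. So $K_G$ is matched, and likewise $K_H$. □

Intuitively, a dispute about confounding alone never changes the answer. There is also a check on the data. Suppose $G$ fits $P_*$, and $Q_{\{V\}}$ depends on $v_W$ for every arrow $W\to V$ of $G$. By Lemma 1(b), every rival that fits $P_*$ contains those arrows. If it resolves the query, it returns the same value.

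## 6 Arbitrary Rivals

We now drop the list of candidates. We first ask when a single function of $P_*$ gives the right answer in every diagram that resolves the query.

Call $\gamma$ *single-world* if $s_e(W)=s_{e'}(W)$ for all events $e,e'$ and all $W\notin\{Y^e,Y^{e'}\}$. Each variable then passes one symbol to all the others, although this may differ from its own symbol. This is the pattern represented by a single-world intervention graph [Richardson & Robins, 2013].

**Theorem 4** *Suppose each outcome of $\gamma$ occurs in one event. All diagrams that resolve $\gamma$ agree on it if and only if $\gamma$ is single-world.*

*Proof:* Let $\gamma$ be single-world, and let $G,H$ resolve it. If $W$ has a child in $An_G(e)$ or in $An_H(e)$, in the respective diagram, then $W\ne Y^e$ by acyclicity. So every label that $W$ receives as a parent, in either diagram, is the same symbol.

Each $V\in K_G\setminus E$ has the label $\xi_V$ as a parent, so no event sets it. It also has an $H$-child in $K_G$. Induction in reverse causal order in $H$ gives $K_G\subseteq R_H$. So $K_G$ is matched, and likewise $K_H$.

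Conversely, suppose $s_e(W)\ne s_{e'}(W)$, where $W$ differs from $Y=Y^e$ and $Z=Y^{e'}$. Let $G$ have only the edges $W\to Y\leftrightarrow Z$, and $H$ only $W\to Z\leftrightarrow Y$. Both resolve $\gamma$. The block $\{Y,Z\}$ has the common parent $W$ with different labels, so Theorem 3 applies. □

For example, $P(y_x,x')$, which underlies the effect of treatment on the treated [Shpitser & Pearl, 2009], is single-world when $X$ is one variable. Some diagrams do not resolve it, but all those that do and that fit the experiments give the same answer.

A query that is not single-world may still be uncontested in a particular diagram. Call a variable *fixed* if it is an outcome or is set by every event, and *free* otherwise. Call $\gamma$ *simple* if each outcome occurs in one event and no event sets a free variable.

**Definition 4 (detour)** *Let $G$ resolve a simple query. A detour consists of an arrow $W\to V_1$ out of a fixed variable, and a path $V_1,\dots,V_l$ of distinct nodes of $R_G$ ending at an outcome $Y^e\ne W$, such that:*

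- *each step of the path is a bidirected edge or a forward arrow out of a free variable;*
- *the maximal initial stretch of the path using only bidirected edges does not contain $W$;*
- *$s_e(W)\ne\sigma^G_{\{V_1\}}(W)$.*

**Theorem 5** *A simple query resolved by $G$ is contested in $G$ if and only if $G$ has a detour.*

*Proof:* A free variable always carries its own symbol. In any diagram $F$, the set $R_F$ consists of $E$ and the free variables with a directed path to $E$ through free variables. Hence, for any rival $H$, a set $K\supseteq E$ is supported exactly when its other members are free and each is a common parent of a block of $K$. This condition is symmetric, so $K_G=K_H$.

Suppose $H$ disagrees with $G$. Some block $B_0$ has a common parent $W$ with different labels. This $W$ is fixed and lies outside $B_0$. Choose an $H$-child $Z_0\in B_0$ of $W$. While $Z_i\notin E$, choose a block $B_{i+1}$ supporting $Z_i$, and an $H$-child $Z_{i+1}\in B_{i+1}$ of $Z_i$. By acyclicity this ends at an outcome $Y^e\ne W$. Then $Z_0\in An_H(e)$, so $\sigma^H_{B_0}(W)=s_e(W)$.

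Erase loops from the sequence of blocks. What remains is a sequence of distinct blocks from $B_0$ to the block of $Y^e$, each containing a free $G$-parent of the next. Start at a $G$-child of $W$ in $B_0$, and join these arrows by bidirected paths inside the blocks. The result is a detour.

Conversely, cut the path of a detour at its arrows into bidirected stretches $B_0,\dots,B_t$, with last nodes $Z_0,\dots,Z_t=Y^e$. Let $H$ have the bidirected edges of the path and the arrows $W\to Z_0\to\dots\to Z_t$. For each other free variable of $R_G$, keep one arrow of $G$ from it into $R_G$.

Every node of $H$ has at most one outgoing arrow. From $W$ and the $Z_i$, the arrows lead to the sink $Y^e$, and all other arrows belong to $G$. So $H$ is acyclic, and $R_H=R_G$. The only fixed variable with a child is $W$. That child lies in $An_H(e)$ for this event alone, and its C-component $B_0$ omits $W$. Thus $H$ resolves the query.

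The blocks of $R_G$ are the $B_i$ and singletons, and every free variable of $R_G$ is a common parent of one of them. So nothing is deleted, and line 3 fails at $B_0$ and $W$. □

Intuitively, a rival can carry the influence of a treatment across bidirected edges and deliver it to an outcome in another world. When all events set the same variables, $W$ lies outside $R_G$, and finding a detour is a reachability problem.

As another example, consider the query $y_x\wedge x'\wedge z_d\wedge d$ discussed in [Shpitser & Pearl, 2007], in the diagram with $X\to W\to Y$, $D\to Z\to Y$ and $X\leftrightarrow Y$. It is simple but not single-world. A detour would have to begin with $X\to W$ and end at $Z$ or $D$. None does, so this query is uncontested.

Our last result shows that no efficient criterion covers all queries, unless P = NP. We use the NP-completeness of *monotone satisfiability*, in which each clause has only positive literals or only negative literals [Gold, 1978].

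**Theorem 6** *Given $\gamma$ and a diagram $G$ that resolves it, deciding whether $\gamma$ is uncontested in $G$ is coNP-complete. Even for binary variables and two events, it is NP-hard to distinguish uncontested queries from those on which a rival disagrees by at least $1/4$.*

*Proof:* A diagram that resolves $\gamma$ and makes **AGREE** fail certifies that the query is contested. So the problem is in coNP.

Take a monotone formula with $n$ variables and $m$ nonempty clauses, at least one of them negative. Introduce binary nodes $Y$, $Z$, $T_1,\dots,T_n$ and $C_1,\dots,C_m$. Let $G$ have the bidirected path

$$Y\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_m\leftrightarrow Z,$$

whose node set we call $L$. Add $T_j\to Y$ for all $j$, and $C_i\to T_j$ whenever variable $j$ occurs in clause $i$.

The event $e$ says that $Y=0$ when the nodes of all negative clauses are set to 0. The event $e'$ says that $Z=0$ when the nodes of all positive clauses are set to 0. Since $Z$ has no parents, $G$ resolves $e\wedge e'$ with all labels given by $s_e$. No negative clause node lies in $R_G$, so $L\not\subseteq R_G$.

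*Suppose the formula is satisfiable.* Fix a satisfying assignment, and for each clause $i$ a variable $j(i)$ that satisfies it. Let $H$ have the same bidirected path and the arrows $C_i\to T_{j(i)}$. Add $T_j\to Y$ for true variables and $T_j\to Z$ for false ones. Neither event sets an ancestor of its own outcome in $H$. So $H$ resolves the query, $R_H=\mathbf V$, and all labels are own symbols.

Apply Lemma 5 to $L,\{T_1\},\dots,\{T_n\}$, with uniform $\mu_V$, with $\chi_V(v)=(-1)^v$, and with every $\epsilon_i=1$. Choose the factors $\phi$ so that

$$\theta_L=\prod_{V\in L}\chi_V\prod_j\chi_{T_j},\qquad \theta_j=\chi_{T_j}\prod_{i:\,j(i)=j}\chi_{C_i}.$$

Use (3) with $K=R_G$ and $K=R_H$ respectively. In both cases the $\theta_j$ are independent fair signs. For $G$ the factor of $L$ is absent, so $\mathrm{val}_G=1/4$. For $H$ we have $\theta_L=\prod_j\theta_j$, so

$$\mathrm{val}_H=\tfrac14\,\mathbb E\Big[\big(1+\textstyle\prod_j\theta_j\big)\prod_j(1+\theta_j)\Big]=\tfrac12 .$$

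*Suppose the formula is unsatisfiable.* Let $H$ be any diagram that resolves the query. We first show that $L$ is not a block of $K_H$. If it were, each $C_i$ would be supported in $H$ by a block containing one of its $G$-children. That block is a singleton $\{T_j\}$, with variable $j$ occurring in clause $i$.

Declare variable $j$ true when $T_j\in An_H(e)$. If clause $i$ is negative, then $e$ sets $C_i$, so support forces $T_j\notin An_H(e)$. If it is positive, support forces $T_j\notin An_H(e')$, and hence $T_j\in An_H(e)$ because $T_j\in R_H$. Every clause would be satisfied, a contradiction.

Now let $F$ be either diagram, and $F'$ the other. We know that $L$ is not a block of $K_F$. Since $L$ is the only set connected in $G$ that contains both $Y$ and $Z$, the block of $Z$ omits $Y$. That block therefore has no parents in $G$, and no common parents. So each $V\in K_F\setminus\{Y,Z\}$ is supported by a block omitting $Z$, and has a child in that block in each diagram.

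We claim that $K_F\setminus\{Z\}\subseteq An_F(e)$. Use reverse causal order in $F$. If the $F$-child of $V$ in its supporting block lies in $An_F(e)$, support gives $s_e(V)=\xi_V$, so $V\in An_F(e)$. In particular, $e$ sets no member of $K_F$. Reverse causal order in $F'$ now gives $K_F\setminus\{Z\}\subseteq An_{F'}(e)$ as well.

Thus $K_F\subseteq R_G\cap R_H$, and both diagrams label every common parent of its blocks according to $s_e$. Both $K_G$ and $K_H$ are matched. By Lemma 3 and Theorem 2, $H$ agrees with $G$. □

## 7 Conclusions

The diagram in a counterfactual identification argument can do more than certify that an answer exists. With every experiment held fixed, the choice of diagram can move the answer across the whole Fréchet interval. For the conjunctions studied here, we have determined when this dependence is absent. The question is decidable in polynomial time for two given diagrams, and is coNP-complete for one diagram against all rivals. For queries with one event per outcome, the dependence is absent in every diagram exactly in the single-world case.

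These are worst-case statements, as is identifiability itself. By Corollary 2, disagreement requires each diagram to contain an arrow with no controlled direct effect on the distribution of its child. An investigator who rules out such arrows is safe, while one who draws an arrow whenever an influence is possible may not be.

We have not classified conditional queries, where disagreements in the numerator and denominator may cancel. Nor have we treated the additional identifications that small domains permit.
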